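\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{thm}{Theorem}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\theoremstyle{definition}
\newtheorem{example}{Example}

\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\sdp}{sdp}

\title{\Large The max-$k$-cut in the Hamming scheme\\ with more parts than letters}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider the max-$k$-cut problem for the distance-$j$ Hamming graphs $H(d,q,j)$ with $q\geq3$ and $d-\frac{d-1}{q}\leq j<d$. For $k\leq q$, the semidefinite programming bound of Frieze and Jerrum is known to reduce to an eigenvalue bound. We find its value in closed form for every $k$, and determine all $k$ for which it is tight. In particular, we solve the max-$k$-cut problem for every divisor $k>q$ of $q^2$. The main tool is an inequality for Kravchuk polynomials that strengthens the known result on the smallest eigenvalue of these graphs.

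The closed form gives a bound on the chromatic number that is asymptotically the square of the Hoffman bound when $j/d$ tends to a limit above $1-1/q$. We also determine the best possible upper bound on Szegedy's number of an arbitrary graph in terms of its Lov\'asz number.
\end{abstract}

\section{Introduction}

A $k$-cut of a graph $G=(V,E)$ on $n$ vertices is a partition of $V$ into at most $k$ parts. Its value is the number of edges whose ends lie in different parts, and the max-$k$-cut is the largest such value. The standard upper bound is the semidefinite programming (SDP) bound of Frieze and Jerrum \cite{FJ}. By relaxing this SDP, in particular by dropping its nonnegativity constraints, Van Dam and Sotirov \cite{DS} obtained the eigenvalue bound $\frac{n(k-1)}{2k}\lambda_{\max}(L)$, where $L$ is the Laplacian matrix. Nikiforov \cite{Nik} gave a version for the adjacency matrix, together with graphs that attain it. For sufficient conditions under which the SDP is exact on weighted instances, see \cite{BGN}.

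The graph $H(d,q,j)$ has as vertices the words of length $d$ over $q$ letters, two words being adjacent if they differ in exactly $j$ positions. Let $j\geq d-\frac{d-1}{q}$, with $j$ even if $q=2$. Extending work of Alon and Sudakov \cite{AS}, Van Dam and Sotirov proved that the two bounds coincide on $H(d,q,j)$ for $k\leq q$, and that they are tight for $k=q$. Their results depended on a conjecture about the smallest eigenvalue. This holds for $q=2$ by Dumer and Kapralova \cite{DK}, and was proved for $q\geq3$ by Brouwer, Cioab\u{a}, Ihringer, and McGinnis \cite{BCIM}.

Thus the nonnegativity constraints contribute nothing as long as $k\leq q$. We ask what they contribute when there are more parts than letters, and whether they ever make the bound tight again. This question does not seem to have been considered. The closest work that we know concerns two related problems. In graph coloring, the same constraints turn the Lov\'asz number \cite{Lov} into Szegedy's number \cite{Sze}. For binary Hamming graphs, this number was bounded from above by Charikar \cite{Cha} and computed numerically by Dukanovic and Rendl \cite{DR}. In coding theory, Fu, Wei, and Yeung \cite{FWY} used Delsarte's linear program to show that subcubes minimize the average distance among binary codes of density $1/4$.

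\medskip
\noindent{\bf Main results and outline.}
Let $q\geq3$ and $d-\frac{d-1}{q}\leq j<d$. (The graph $H(d,q,d)$ is $q$-colorable, so for it the question is trivial.) In Section \ref{sec:lp} we reduce the SDP to a linear program. In Section \ref{sec:krav} we prove the inequality for Kravchuk polynomials that solves this program. It contains the conjecture of \cite{DS} for $q\geq3$, and its proof can be checked by hand. In Section \ref{sec:closed} we obtain the SDP bound in closed form for all $k$, and show that triangle inequalities never improve it. In Section \ref{sec:chrom} we deduce that Szegedy's bound on the chromatic number $\chi$ equals
\[
\frac{q^2j(j+1)}{(q-1)d+t(t+q)},\qquad\text{where } t=qj-(q-1)d.
\]
For comparison, the Hoffman bound is $qj/t$.

In Section \ref{sec:tight} we prove that, for $t\geq2$, the SDP bound is tight if and only if
\[
k\mid q,\qquad\text{or}\qquad k\mid q^2\ \text{ and }\ k\geq q,\qquad\text{or}\qquad k\geq\chi .
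\]
For $t=1$ the condition $k\geq q$ disappears. In Section \ref{sec:unique} we describe the optimal $q^2$-cuts. In Section \ref{sec:extremal} we show that Hamming graphs are asymptotically extremal for the gain from nonnegativity. In particular, among all graphs with Lov\'asz number at most $x\geq 3$, the supremum of Szegedy's number is $x^2$. We also find the supremum for $2<x<3$, where it is smaller.

\section{The SDP relaxation in the Hamming scheme}\label{sec:lp}

We use the Frieze--Jerrum relaxation in the form given in \cite{DS}:
\begin{equation}\label{sdp}
\sdp_k(G)=\max\left\{\tfrac12\tr(LY):\ \diag(Y)=u_n,\ \ kY-J\succeq0,\ \ Y\geq0\right\}.
\end{equation}
Here $u_n$ and $J$ are the all-ones vector and matrix, and we allow any real $k>1$. A $k$-cut whose parts have incidence vectors $x_1,\ldots,x_k$ gives the feasible matrix $Y=\sum_l x_lx_l^{\mathrm T}$, whose objective value is the value of the cut.

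We recall some standard facts on the Hamming scheme, valid for $q\geq2$; see \cite{Del,BCIM}. Let $n=q^d$. The scheme has idempotents $F_0,\ldots,F_d$ of ranks $m_i=\binom di(q-1)^i$. The image of $F_0+\cdots+F_h$ is spanned by the functions that depend on at most $h$ coordinates, and its elements are said to have \emph{degree} at most $h$. The graph $H(d,q,e)$ has valency $m_e$, and its eigenvalue on $F_i$ is the Kravchuk value $K_e(i)$. Put
\[
N=(q-1)d,\qquad s=-\frac1{q-1},\qquad t_e=qe-N,\qquad w(e)=e(t_e-1),
\]
and $P_i(e)=K_e(i)/m_e$. The condition $j\geq d-\frac{d-1}q$ now reads $t_j\geq1$, and we write $t=t_j$. If $S$ is a fixed set of $i$ coordinates and $T$ is a uniformly random set of $e$ coordinates, then
\begin{equation}\label{prob}
P_i(e)=\mathbb E\, s^{|S\cap T|}.
\end{equation}
Furthermore,
\begin{gather}
(q-1)(d-i)P_{i+1}(e)=-(t_e+(q-2)i)P_i(e)-iP_{i-1}(e),\label{rec}\\
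\sum_{i=0}^d m_iP_i(e)^2=\frac{n}{m_e},\label{trace}\\
P_0(e)=1,\qquad P_1(e)=-\frac{t_e}{N},\qquad P_2(e)=\frac{t_e(t_e+q-2)-N}{N(N-q+1)}.\label{low}
\end{gather}
We shall mostly work with the differences $D_i(e)=P_i(e)-P_1(e)$, for which
\begin{equation}\label{D02}
D_0(e)=\frac{qe}{N},\qquad D_2(e)=\frac{q\,w(e)}{N(N-q+1)}.
\end{equation}

The entry of $F_i$ at two words at distance $e$ is $m_iP_i(e)/n$. Averaging a feasible $Y$ over the isometries of the Hamming space therefore gives a feasible matrix, with the same objective value, whose entry at distance $e$ is
\[
y(e)=\sum_{i=0}^d a_iP_i(e),\qquad a_i=\frac1n\tr(F_iY).
\]
Hence, for $G=H(d,q,j)$, the ratio $\sdp_k(G)/|E|$ is the optimal value of
\begin{equation}\label{lp}
\begin{array}{rl}
\max & 1-y(j)\\[1ex]
{\rm s.t.} & \sum_i a_i=1,\quad a_0\geq\frac1k,\quad a_1,\ldots,a_d\geq0\\[1ex]
& y(e)\geq0,\quad e=0,\ldots,d.
\end{array}
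\end{equation}
If $Y$ comes from a $k$-cut, then $a_i=\frac1n\sum_l\|F_ix_l\|^2$. In that case $a_0=1/k$ if and only if all parts have size $n/k$, and $a_i=0$ for all $i>h$ if and only if all $x_l$ have degree at most $h$.

\section{New bounds}\label{sec:bounds}

Throughout Sections \ref{sec:bounds} and \ref{sec:cuts} we assume that $q\geq3$.

\subsection{An inequality for Kravchuk polynomials}\label{sec:krav}

The conjecture of \cite{DS} states that $D_i(j)\geq0$ whenever $t_j\geq1$. We need to compare these numbers for different $j$. We start with the boundary case $t_j=1$. There the inequality is known from \cite{BCIM}, but we also need to know when it is strict. The use of \eqref{trace} below follows the treatment of the Johnson scheme in \cite{BCIM}.

\begin{lem}\label{boundary}
Let $t_j=1$ and $3\leq i\leq d$. Then $D_i(j)\geq0$, with equality only if $(q,d,i)=(3,4,4)$.
\end{lem}

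\begin{proof}
Let $h=d-j$, so that $d=qh+1$ and $h\geq1$. Write $P_i$ for $P_i(j)$. By \eqref{low}, $NP_1=NP_2=-1$.

If $h=1$, then \eqref{prob} gives $P_i=s^i(1-qi/d)$, that is, $NP_i=s^{i-1}(q(i-1)-1)$. This is positive for odd $i$. For even $i\geq4$ we have $q(i-1)-1\leq(q-1)^{i-1}$, with equality only for $(q,i)=(3,4)$.

Now let $h\geq2$, so that $d-2\geq2q-1$. By \eqref{rec},
\[
0<NP_3=\frac{2q-1}{(q-1)(d-2)}\leq\frac1{q-1},\qquad
NP_4=\frac{3-(3q-5)NP_3}{(q-1)(d-3)}>0.
\]
Also $|P_d|=(q-1)^{-j}<1/N$, because
\[
(q-1)^{j-1}=(q-1)^{(q-1)h}\geq(q+1)^h>d.
\]

It remains to consider $5\leq i\leq d-1$. The sequence $m_0,\ldots,m_d$ is unimodal with sum $n$, and its largest term is $m_j$. So $n/m_j\leq d+1$, and \eqref{trace} gives $m_iP_i^2<d$. Hence $|P_i|<1/N$ whenever $m_i\geq dN^2$. By unimodality it suffices to check this for $i=5$ and $i=d-1$, where it reads
\[
(q-1)^3\binom d5\geq d^3\qquad\text{and}\qquad(q-1)^{d-3}\geq d^2.
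\]
Both inequalities hold if $q\geq4$ and $d\geq9$, and also if $q=3$ and $d\geq10$. The only case left is $(q,d,j)=(3,7,5)$, where $K_5(1)=-48$, $K_5(5)=-21$, and $K_5(6)=24$.
\end{proof}

\begin{thm}\label{krav}
Let $d-\frac{d-1}q\leq j<e\leq d$ and $2\leq i\leq d$. Then $D_i(e)>0$ and
\begin{equation}\label{ineq}
D_i(j)\geq\frac{w(j)}{w(e)}\,D_i(e).
\end{equation}
The inequality \eqref{ineq} is strict unless $i=2$ or $(q,i,j)=(3,4,d-1)$.
\end{thm}

\begin{proof}
Since $D_i(d)=s^i-s>0$ and $w(e)>0$, the first claim follows from \eqref{ineq} applied to $e$ and $d$. For $i=2$, \eqref{ineq} is an equality by \eqref{D02}. For $i\geq 3$ and $t=1$ we have $w(j)=0$, and the assertion on \eqref{ineq} is Lemma \ref{boundary}. We may therefore assume that $i\geq3$ and $t\geq2$. Then \eqref{ineq} says that the ratio $D_i/D_2$ is at least as large at $j$ as at $e$, so it suffices to treat $e=j+1$. We fix $i$ and use induction on $d\geq i$, as is done for the smallest eigenvalue in the binary case in \cite{BCIM}.

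Suppose first that $d=i$. Then $ND_d(j)=Ns^j+t$ and $ND_d(j+1)=Ns^{j+1}+t+q$. Using $qj=N+t$, we find
\begin{multline}\label{base}
N\bigl(w(j+1)D_d(j)-w(j)D_d(j+1)\bigr)\\
=N+t(t+q)+Ns^j\bigl(w(j+1)-s\,w(j)\bigr).
\end{multline}
Since $j=t+(q-1)(d-j)\geq t+q-1\geq4$, we have
\[
0<w(j+1)-s\,w(j)\leq j(j+1)+\tfrac12j(j-3)=\tfrac12j(3j-1).
\]
Thus \eqref{base} is positive if $j$ is even or if $\frac12j(3j-1)\leq(q-1)^j$. This leaves only $(q,j)=(3,5)$. There $d=6$, $t=3$, and $N=12$, and \eqref{base} equals $30-12\cdot\frac{35}{32}>0$.

Now let $d>i$, and let primes refer to words of length $d-1$. In \eqref{prob}, condition on whether $T$ contains a fixed coordinate outside $S$. This gives
\begin{equation}\label{pascal}
D_l(v)=\frac{d-v}{d}\,D'_l(v)+\frac vd\,D'_l(v-1)\qquad(l\in\{2,i\},\ 1\leq v\leq d),
\end{equation}
where the first term is absent if $v=d$. We have $t'_{j-1}=t-1\geq1$, so the theorem for length $d-1$ applies to all distances from $j-1$ on. With $R=D'_i(j)/D'_2(j)$, it gives
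\[
D'_i(j-1)\geq R\,D'_2(j-1)
\]
and, if $j+1<d$, also $D'_i(j+1)\leq R\,D'_2(j+1)$. The displayed inequality is strict unless $(q,i,j-1)=(3,4,d-2)$. Applying \eqref{pascal} with $v=j$ and $v=j+1$, we obtain
\[
\frac{D_i(j)}{D_2(j)}\geq R\geq\frac{D_i(j+1)}{D_2(j+1)},
\]
and the first inequality is strict unless $(q,i,j)=(3,4,d-1)$.
\end{proof}

\subsection{A closed form for the SDP bound}\label{sec:closed}

From now until the end of Section \ref{sec:cuts}, let $G=H(d,q,j)$ with $d-\frac{d-1}q\leq j<d$. Define
\[
\eta(e)=\frac{k-1}{k}\cdot\frac{qe}{N},\qquad
B(e)=\eta(j)-\frac{w(j)}{w(e)}\bigl(\eta(e)-1\bigr)\quad(j<e\leq d),
\]
and
\[
k^*=\frac{q^2j(j+1)}{N+t(t+q)}=\frac{(N+t)(N+t+q)}{N+t(t+q)}.
\]
For $e\geq j$, the number $\eta(e)$ is the eigenvalue bound for $H(d,q,e)$ divided by the number of edges of that graph. If $\eta(e)>1$, then the eigenvalue bound counts more edges at distance $e$ than there are. The next theorem says that a fixed multiple of this excess can be subtracted at distance $j$, and that the SDP gains nothing more.

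\begin{thm}\label{closed}
If $k\geq k^*$, then $\sdp_k(G)=|E|$. If $k<k^*$, then
\[
\sdp_k(G)=|E|\cdot\min\{\eta(j),B(j+1),\ldots,B(d)\}<|E|.
\]
\end{thm}

\begin{proof}
Every feasible solution of \eqref{lp} satisfies
\begin{equation}\label{slack1}
\eta(e)-(1-y(e))=\Bigl(a_0-\frac1k\Bigr)D_0(e)+\sum_{i\geq2}a_iD_i(e)
\end{equation}
for all $e$. Taking $e=j$ and using Theorem \ref{krav}, we get $1-y(j)\leq\eta(j)$. Next, let $e>j$ and $\mu=w(j)/w(e)$. Subtracting $\mu$ times \eqref{slack1} from the same identity at $j$ gives
\begin{multline}\label{slack2}
B(e)-(1-y(j))=\mu\,y(e)+\Bigl(a_0-\frac1k\Bigr)\frac{qj}{N}\Bigl(1-\frac{t-1}{t_e-1}\Bigr)\\
+\sum_{i\geq3}a_i\bigl(D_i(j)-\mu D_i(e)\bigr).
\end{multline}
By Theorem \ref{krav}, all terms on the right are nonnegative. So the stated minimum is an upper bound on \eqref{lp} for every $k$. A direct calculation gives
\begin{equation}\label{threshold}
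1-B(j+1)=\frac{q^2j}{N(t+q-1)}\Bigl(\frac1k-\frac1{k^*}\Bigr),
\end{equation}
so this bound is less than $1$ for $k<k^*$.

To attain it, let $k\leq k^*$ and put
\begin{equation}\label{primal}
y(e)=1-\eta(e)+c\,w(e),\qquad c=\max\Bigl\{0,\ \max_{j<e\leq d}\frac{\eta(e)-1}{w(e)}\Bigr\}.
\end{equation}
This corresponds to $a_0=1/k$, $a_2=cN(N-q+1)/q$, $a_1=1-a_0-a_2$, and $a_i=0$ for $i\geq3$. By the choice of $c$, the value $1-y(j)$ equals the stated minimum, and $y(e)\geq0$ for $e>j$. Moreover, $y(j)\geq1-B(j+1)\geq0$ by \eqref{threshold}. It remains to check that $y(e)\geq0$ for $e<j$ and that $a_1\geq0$.

If $c=0$, then $y$ is decreasing and $a_1=1-1/k$, so both hold. If $c>0$, then $y$ is a convex quadratic that vanishes at some $e^*>j$. A negative value at some $e<j$ would force $y(j)<0$, so there is none. Furthermore, $y(e^*)=0$ can be written as
\[
a_1D_2(e^*)=\frac1k+\Bigl(1-\frac1k\Bigr)P_2(e^*).
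\]
By \eqref{low} we have $P_2(e^*)\geq-1/N$, so the right side is at least $(N+1-k)/(kN)$. This is nonnegative because
\[
N+1-k^*=\frac{N(t-1)(t+q-1)}{N+t(t+q)}\geq0.
\]
Hence $a_1\geq0$, and \eqref{primal} is optimal.

Finally, let $k=k^*$. By \eqref{threshold} there is a number $c$ for which $1-\eta(e)+c\,w(e)$ vanishes at both $j$ and $j+1$. This polynomial is then
\[
\Bigl(1-\frac ej\Bigr)\Bigl(1-\frac e{j+1}\Bigr).
\]
It has positive leading coefficient and is nonnegative at all integers, so this $c$ is the one in \eqref{primal}. Thus the optimal value is $1$. The same solution is feasible for all $k\geq k^*$, and $1-y(j)\leq1$ always holds.
\end{proof}

For $k\leq q$ we have $\eta(e)\leq1$ for all $e$, and we recover the result of \cite{DS}. For $k>q$ we have $\eta(d)>1$, so the SDP bound is strictly better than the eigenvalue bound whenever $t\geq2$. Up to $k=q^2$ only the largest distance matters.

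\begin{cor}\label{middle}
If $q\leq k\leq q^2$, then
\begin{equation}\label{value}
\frac{\sdp_k(G)}{|E|}=B(d)=1-\frac{d-j}{d(d-1)}\Bigl(d-j-1+\frac{q^2-k}{k(q-1)}\,j\Bigr).
\end{equation}
\end{cor}

\begin{proof}
Partitioning the words by their first letter, or by their first two letters, gives
\[
y_1(e)=\frac{d-e}{d}\qquad\text{and}\qquad y_2(e)=\frac{(d-e)(d-e-1)}{d(d-1)},
\]
with $a_0=1/q$ and $a_0=1/q^2$, respectively. Let $\alpha=\frac{q^2-k}{k(q-1)}\in[0,1]$. Then $y=\alpha y_1+(1-\alpha)y_2$ is feasible, with $a_0=1/k$, $y(d)=0$, and $a_i=0$ for $i\geq3$. So the right side of \eqref{slack2} vanishes for $e=d$.
\end{proof}

It is shown in \cite{DS} that the triangle inequalities $Y_{uv}+Y_{uz}\leq1+Y_{vz}$ do not improve \eqref{sdp} for strongly regular graphs other than the pentagon. The same is true here.

\begin{prop}
Adding the triangle inequalities to \eqref{sdp} does not change its value for $G$.
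\end{prop}

\begin{proof}
Take the optimal solution $y$ from the proof of Theorem \ref{closed} and let $f=1-y$. We must show that $f(e_1)\leq f(e_2)+f(e_3)$ whenever $e_1,e_2,e_3$ are the distances between three words. This is clear if $c=0$.

Otherwise $f(e)$ is a positive multiple of $e(\ell-e)$ for some $\ell$. Since $y(j)\geq y(e^*)$ and $e^*>j$, we have $\ell>2j>4d/3$. Put $\|e\|=\min\{e,\ell-e\}$, so that $f(e)=f(\|e\|)$. If at most one of $e_2,e_3$ exceeds $\ell/2$, then $\|e_1\|\leq\|e_2\|+\|e_3\|$. The claim follows because $f(0)=0$ and $f$ is increasing and concave on $[0,\ell/2]$. If both exceed $\ell/2$, then both lie in $[\ell/2,3\ell/4]$, where $f$ is at least $3/4$ of its maximum.
\end{proof}

\subsection{A new bound on the chromatic number}\label{sec:chrom}

For a graph $\Gamma$ with at least one edge, let $\vartheta(\Gamma)$ be the least real $k$ for which there is a matrix $Y$ with unit diagonal, zeros on the edges, and $kY-J\succeq0$. Let $\vartheta^+(\Gamma)$ be the least such $k$ when also $Y\geq0$ is required. These are the numbers of Lov\'asz \cite{Lov} and Szegedy \cite{Sze}, usually written as functions of the complement of $\Gamma$. They satisfy $\vartheta\leq\vartheta^+\leq\chi$, and $\vartheta$ is at least the Hoffman bound.

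For all $q\geq2$ and $t\geq1$, the function $y(e)=1-e/j$ has $a_0=t/(qj)$ and $a_1=N/(qj)$, so
\begin{equation}\label{lovasz}
\vartheta(H(d,q,j))\leq qj/t.
\end{equation}
For our graph $G$ the right side is the Hoffman bound, and so equality holds. Since $\vartheta^+$ is the least $k$ with $\sdp_k=|E|$, Theorem \ref{closed} gives the following.

\begin{thm}\label{chromatic}
We have $\displaystyle\chi(G)\geq\vartheta^+(G)=\frac{q^2j(j+1)}{(q-1)d+t(t+q)}$.
\end{thm}

For fixed $q$ and $t/\sqrt d\to\infty$, this is $(1+o(1))\vartheta(G)^2$. For $H(100,3,70)$ it gives $\chi\geq136$, whereas the Hoffman bound is $21$. For $j=d-1$ it equals $q^2$, so coloring a word by its first two letters is optimal for every $d\geq q+1$. For sufficiently large $d$, this last fact also follows from the theorem of Keevash, Lifshitz, Long, and Minzer \cite{KLLM} on codes with a forbidden intersection.

\section{Optimal cuts}\label{sec:cuts}

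In this section we decide when the bound of Theorem \ref{closed} is attained. We use two known facts on functions of low degree, and include the short proofs. The second is a special case of a result of Valyuzhenich and Vorob'ev \cite{VV}.

\begin{lem}\label{degree}
Let $f\neq0$ be a function on words of degree at most $h$.
\begin{enumerate}
\item[\rm(a)] If $f$ is integer-valued, then its mean is an integer multiple of $q^{-h}$.
\item[\rm(b)] The support of $f$ has density at least $q^{-h}$. If equality holds, then the support consists of all words with prescribed letters in some $h$ coordinates.
\end{enumerate}
\end{lem}

\begin{proof}
(a) Let the alphabet be $\{0,\ldots,q-1\}$. Consider the indicator functions of the sets obtained by prescribing nonzero letters in some of the coordinates. They form a $\mathbb Z$-basis of the integer-valued functions. Those that involve at most $h$ coordinates span the functions of degree at most $h$, and their means are multiples of $q^{-h}$.

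(b) We use induction on $d$; the claim is clear for constant $f$. Otherwise, choose a coordinate on which $f$ depends, and let $f_0,\ldots,f_{q-1}$ be the restrictions obtained by fixing it. Their differences have degree at most $h-1$. If some $f_b$ is zero, then all of them have degree at most $h-1$, and both claims follow by induction. If none is zero, then each has support of density at least $q^{-h}$, which gives the bound. Equality is then impossible, because some nonzero difference would have support of density at most $2q^{-h}<q^{-(h-1)}$.
\end{proof}

\subsection{Tightness of the SDP bound}\label{sec:tight}

The optimal cuts come from the following case of a theorem of Yamamoto et al.~\cite{Yam} on star decompositions of complete bipartite graphs.

\begin{lem}\label{grid}
If $p\mid q^2$ and $1\leq p\leq q$, then the cells of a $q\times q$ array can be partitioned into sets of size $p$, each contained in a row or in a column.
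\end{lem}

\begin{proof}
If $q\geq2p$, then $p$ full columns, and next $p$ of the shortened rows, can be partitioned in this way and removed. This replaces $q$ by $q-p$ and preserves the hypotheses. So assume that $q=p+b$ with $0\leq b<p$. Then $p\mid qb$ and $qb/p<q$. For $0\leq l<qb/p$, take as a set the cells of column $l$ in the rows $lp,\ldots,lp+p-1$ modulo $q$. This uses exactly $b$ cells of each row, and the other $p$ cells of each row form one more set.
\end{proof}

\begin{thm}\label{tight}
Let $k\geq2$ be an integer. The max-$k$-cut of $G$ equals $\sdp_k(G)$ if and only if at least one of the following holds:
\begin{enumerate}
\item[\rm(i)] $k\geq\chi(G)$;
\item[\rm(ii)] $k\mid q$;
\item[\rm(iii)] $k\mid q^2$ and $j=d-\frac{d-1}q$;
\item[\rm(iv)] $k\mid q^2$ and $k\geq q$.
\end{enumerate}
In case {\rm(iv)}, the max-$k$-cut is $|E|$ times the number in \eqref{value}.
\end{thm}

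\begin{proof}
In case (i) both numbers equal $|E|$. In case (ii), split the alphabet into $k$ equal sets and partition the words by their first letter. In case (iii), split the ordered pairs of letters into $k$ equal sets and partition the words by their first two letters; note that here $D_2(j)=0$. In both cases the right side of \eqref{slack1} vanishes at $e=j$, so the cut attains the upper bound $\eta(j)|E|$.

In case (iv), split the pairs of letters as in Lemma \ref{grid}, with $p=q^2/k$. Then $a_0=1/k$ and $a_i=0$ for $i\geq3$. Two words in the same part agree in the first or in the second coordinate, so $y(d)=0$. By \eqref{slack2}, the cut attains the upper bound $B(d)|E|$.

Conversely, suppose that $k<\chi(G)$ and that some $k$-cut attains $\sdp_k(G)$. Then $\sdp_k(G)<|E|$, so $k<k^*$. By Theorem \ref{closed}, the solution of \eqref{lp} given by this cut makes the right side of \eqref{slack1} vanish at $e=j$, or that of \eqref{slack2} vanish for some $e>j$. In either case $a_0=1/k$, so all parts have density $1/k$. Theorem \ref{krav} shows that $a_i=0$ for $i\geq3$, except possibly for $i=4$ when $(q,j)=(3,d-1)$.

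In this exceptional case, Lemma \ref{degree}(a) gives $k\mid81$. As $k<k^*=9$, we have $k=3$, and (ii) holds. In all other cases Lemma \ref{degree}(a) gives $k\mid q^2$, so (iii) or (iv) holds unless $k<q$ and $t\geq2$. But then the minimum in Theorem \ref{closed} is $\eta(j)$, and $D_2(j)>0$. Now \eqref{slack1} forces $a_2=0$ as well, and Lemma \ref{degree}(a) gives $k\mid q$.
\end{proof}

\begin{example}
For $H(8,3,6)$ and $k=9$, the eigenvalue bound is the trivial bound $|E|$, whereas the max-$9$-cut is $\frac{27}{28}|E|$.
\end{example}

\begin{example}
For $H(8,6,7)$ and $k=9$, the eigenvalue bound is $\frac{14}{15}|E|$ and the max-$9$-cut is $\frac{37}{40}|E|$. An optimal cut comes from splitting a $6\times6$ array into nine sets of four cells, six of them in rows and three in columns. Although $4$ also divides $36$, the SDP bound is not tight for $k=4$.
\end{example}

\subsection{The optimal $q^2$-cuts}\label{sec:unique}

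\begin{prop}
Let $(q,j)\neq(3,d-1)$. The optimal $q^2$-cuts of $G$ are precisely those obtained by partitioning the words by one coordinate, and then each of the $q$ classes by one further coordinate, which may depend on the class.
\end{prop}

\begin{proof}
By Corollary \ref{middle} and Theorem \ref{tight}, a $q^2$-cut is optimal if and only if the right side of \eqref{slack2} vanishes for $e=d$. This is the case for the stated cuts.

Conversely, by Theorem \ref{krav}, every part of an optimal cut has density $q^{-2}$ and degree at most two. By Lemma \ref{degree}(b), it is obtained by prescribing the letters in a pair of coordinates. Since the parts are disjoint, any two of these pairs intersect. So the pairs share a coordinate, or they form a triangle.

Suppose that they form a triangle, say with parts $\{v_1=a,v_2=b\}$, $\{v_1=a',v_3=c\}$, and $\{v_2=b',v_3=c'\}$. Consider a word that starts with $(a,b',c)$. Whichever of the three pairs defines its part, that part meets one of the listed parts defined by a different pair. This is a contradiction. Hence the pairs share a coordinate. Parts with the same letter in that coordinate must have the same second coordinate, again by disjointness.
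\end{proof}

\section{Extremality of the Hamming graphs}\label{sec:extremal}

For strongly regular graphs, \eqref{sdp} is the minimum of $|E|$ and the eigenvalue bound \cite{DS}, so nonnegativity gains as little as it can. We show that the Hamming graphs lie at the other extreme. Write $z_+=\max\{z,0\}$.

\begin{prop}
Let $\Gamma$ be the graph of a relation of a symmetric association scheme, with valency $\kappa$ and smallest eigenvalue $-r\kappa$. Then
\begin{equation}\label{general}
\frac{\sdp_k(\Gamma)}{|E|}\geq1-\Bigl(\frac{1+r}{\sqrt k}-r\Bigr)_+^2.
\end{equation}
Fix $q\geq3$ and $k\geq q^2$. For the graphs $H(d,q,j)$ with $t\geq1$, $d\to\infty$, and $t/N\to r$, the left side of \eqref{general} tends to the right side.
\end{prop}

\begin{proof}
Let $M$ be an idempotent of the scheme for the smallest eigenvalue, scaled to have unit diagonal. Its entries on the edges are $-r$. Put $\alpha=\max\{1/\sqrt k,\ r/(1+r)\}$. By the Schur product theorem, the entrywise square of $\alpha J+(1-\alpha)M$ is feasible for \eqref{sdp}. This gives \eqref{general}.

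For the Hamming graphs, let $\sigma=1/(\sqrt k-1)$. If $r\geq\sigma$, then the right side of \eqref{general} is $1$, and we are done. Otherwise, since $\sigma\leq1/(q-1)=t_d/N$, we can choose $j<e\leq d$ with $t_e/N\to\sigma$. The upper bound $B(e)$ then tends to
\[
\Bigl(1-\frac1k\Bigr)(1+r)-r(1+r)\Bigl(1-\frac1{\sqrt k}\Bigr)^2=1-\Bigl(\frac{1+r}{\sqrt k}-r\Bigr)^2.\qedhere
\]
\end{proof}

For the bounds on the chromatic number no symmetry is needed. Entrywise squaring shows that $\vartheta^+\leq\vartheta^2$ for every graph. To find the optimal inequality, define for $x\geq2$
\[
\Phi(x)=\inf_{l=2,4,6,\ldots}\frac{(x-1)^l+lx-1}{l-1}.
\]
Clearly $\Phi(x)\geq2$, and the term $l=2$ equals $x^2$. The term $l$ is at least $x^2$ if and only if $(x-1)^{l-2}\geq l-1+\frac{l-2}{x-1}$. This holds for all even $l$ if $x\geq3$, and fails for $l=4$ if $x<3$. So $\Phi(x)=x^2$ exactly when $x\geq3$.

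The upper bound in the next theorem uses the polynomials of Charikar \cite{Cha}. Our contribution is that they cannot be improved.

\begin{thm}\label{szegedy}
For every $x>2$, the supremum of $\vartheta^+(\Gamma)$ over all graphs with $\vartheta(\Gamma)\leq x$ is $\Phi(x)$. It is approached by binary Hamming graphs.
\end{thm}

\begin{proof}
Let $r=1/(x-1)<1$, and for $l\geq2$ put
\[
p_l(z)=z^l-(-r)^l-l(-r)^{l-1}(z+r).
\]
For even $l$, this polynomial is nonnegative on $\mathbb R$, has nonnegative coefficients, and vanishes at $-r$. Moreover, $p_l(1)/p_l(0)$ is the term $l$ in the definition of $\Phi(x)$.

Suppose that $Y$ witnesses $\vartheta(\Gamma)\leq x$. Then $M=(xY-J)/(x-1)$ is positive semidefinite, with unit diagonal and entries $-r$ on the edges. For even $l$, apply $p_l/p_l(1)$ entrywise to $M$. The result is a nonnegative matrix $Y'\succeq\frac{p_l(0)}{p_l(1)}J$ with unit diagonal and zeros on the edges. Hence $\vartheta^+(\Gamma)\leq\Phi(x)$.

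For the converse, let $\Gamma_d=H(d,2,j)$, where $d$ is large and $j$ is the least even integer with $2j-d\geq rd$. By \eqref{lovasz}, $\vartheta(\Gamma_d)\leq x$. Take a feasible solution of \eqref{lp} with $k=\vartheta^+(\Gamma_d)$ and $y(j)=0$. For even $e$ we have $P_{d-i}(e)=P_i(e)$, so we can write
\[
y(e)=\sum_{i\leq d/2}b_iP_i(e),\qquad b_i\geq0,\quad\sum_ib_i=1,\quad b_0\geq1/\vartheta^+(\Gamma_d).
\]
Pass to a sequence $d\to\infty$ along which every $b_i$ has a limit $\beta_i$, and put $g(z)=\sum_i\beta_iz^i$. Then $g(1)\leq1$.

Let $e$ be even, with $1-2e/d\to z\in(-1,1)$. We claim that $y(e)\to g(z)$. By \eqref{prob}, $P_i(e)\to z^i$ for each fixed $i$. For $h\leq i\leq d/2$, choose $h$ disjoint pairs of coordinates, each with exactly one member in $S$. If $T$ splits one of these pairs, then exchanging the members of the first such pair changes the sign of $(-1)^{|S\cap T|}$. Hence $|P_i(e)|$ is at most the probability that $T$ splits none of the pairs. This probability does not depend on $i$, and it tends to $((1+z^2)/2)^h$. Letting $h\to\infty$ proves the claim.

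It follows that $g\geq0$ on $(-1,1)$ and $g(-r)=0$, and hence $g'(-r)=0$. Therefore
\[
g(z)=g(z)-g(-r)-g'(-r)(z+r)=\sum_{l\geq2}\beta_l\,p_l(z)\qquad(|z|\leq1).
\]
For even $l$ we have $p_l(1)\geq\Phi(x)p_l(0)$ by definition. For odd $l$ the same inequality holds, because $p_l(0)<0$, $\Phi(x)\geq2$, and
\[
p_l(1)-2p_l(0)=1+(l-1)r^l-lr^{l-1}\geq0
\]
by the inequality of arithmetic and geometric means. Thus $1\geq g(1)\geq\Phi(x)\beta_0$. Along the chosen sequence this gives $\liminf\vartheta^+(\Gamma_d)\geq\Phi(x)$.
\end{proof}

Since $\Phi(x)<x^2$ for $2<x<3$, Theorem \ref{szegedy} also shows that the formulas of Theorems \ref{closed} and \ref{chromatic} fail in general for $q=2$.

\section{Conclusion}

For $q\geq3$ and $d-\frac{d-1}q\leq j<d$, we determined the Frieze--Jerrum bound for the max-$k$-cut of $H(d,q,j)$ for every $k$ (Theorem \ref{closed}), and found all cases in which it is tight (Theorem \ref{tight}). The nonnegativity constraints, which are idle for $k\leq q$, make the bound exact at every divisor $k>q$ of $q^2$. They also give a closed form bound on the chromatic number (Theorem \ref{chromatic}). The largest possible gain of this kind, over all graphs, is given by Theorem \ref{szegedy}.

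Two problems remain open. For $q=2$ we have no closed form for finite $d$. For $q^2<k<\chi$ the SDP bound is not tight, even with triangle inequalities, and we do not know the max-$k$-cut. A natural first case is to decide for which parameters the partition by three coordinates is an optimal $q^3$-cut.

\end{document}
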